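# The Angle between Past and Future and Minimax Estimation of the Derivatives of a Density: $L_p$-Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the minimax $L_p$-rate for the $d$-th derivative of a bounded, compactly supported density of Besov smoothness $s>d$. The observations are strictly stationary and have uniformly bounded bivariate densities. Their maximal correlations satisfy $\rho(k)\le r(k)$, where $r$ is any nonincreasing sequence with limit $r_\infty<1$. The result holds for $1\le p\le2$, and for $2<p<\infty$ when $r_\infty$ is small enough, in particular for every $\rho$-mixing rate. A linear wavelet estimator is optimal, and the rate is $n^{-\kappa(s-d)/(2s+\kappa)+o(1)}$ with $\kappa=\frac2\pi\arccos r_\infty$. For every finite $p$, the rate of independent data is attainable if and only if $r(k)=O(1/\log k)$. Without any assumption on the bivariate laws, it is attainable if and only if $\sum r(k)/k<\infty$.

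**Keywords:** Maximal correlation; $\rho$-mixing; minimax rate; Besov space; wavelets; Helson–Szegő theorem

## 1. Introduction

Wavelet estimators of a density are well understood for independent observations; see [7] and [11]. Prakasa Rao [17] applied them to derivatives. For a density of smoothness $s$, the $d$-th derivative can be estimated at the rate $n^{-(s-d)/(2s+1)}$.

Masry [15] and Leblanc [14] treated mixing observations, and Doosti, Niroumand and Afshari [5] carried Leblanc's bounds over to derivatives. The bounds in [5,14] are governed by a *quadratic characteristic* $\sigma_l^2$, the variance of a sum of $l$ consecutive terms of an empirical wavelet coefficient. In [5], the estimate $\sigma_l^2=O(l)$ is derived from summable $\rho$-mixing coefficients, or from strong mixing with an $L_\nu$ bound on the bivariate densities. Bradley [1] proved asymptotic normality of kernel estimators under logarithmic $\rho$-mixing rates. Viennet [20] and Dedecker and Merlevède [4] obtained the independent $L_p$-rate under conditions of $\beta$-mixing type. These are sufficient conditions for particular estimators. They do not say how much a given amount of dependence must cost.

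For $\rho$-mixing sequences, the classical bound is
$$\sigma_n^2\le Cn\sigma_1^2\exp\Big(K\sum_{k\le n}\rho(k)/k\Big);$$
see Ibragimov [10], Peligrad [16] and Shao [18]. Bradley [2] showed that logarithmic conditions of this kind are essentially sharp in the central limit theorem. Since $K$ stands in an exponent, an exact rate requires its best value. We know of no earlier determination of that value.

We prove three things, for bounded, compactly supported densities and stationary processes with $\rho(k)\le r(k)$, where $r(k)$ decreases to $r_\infty<1$.

1. Suppose that the bivariate densities are uniformly bounded, and that $p\le2$ or $r_\infty$ is small. Then the minimax rate is determined, up to constants, by the largest quadratic characteristic that $r$ allows.
2. This characteristic grows like $n\exp(\frac2\pi\sum\arcsin r(k)/k)$, up to a term of lower order in the exponent. Hence the critical value of $K$ is $2/\pi$. Under the assumptions of item 1, the minimax exponent is an explicit function of the angle $\arccos r_\infty$ between the past and the distant future.
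3. For each finite $p$, we give necessary and sufficient conditions on $r$ for the independent rate, both with and without an $L_\nu$ bound on the bivariate densities.

The link between the angle and analytic functions with values in a sector is due to Helson and Szegő [9]; see also [3,8]. For constant $r$, item 2 is essentially contained in their theory.

Section 2 fixes the setting. Section 3 proves items 1 and 2, and Section 4 proves item 3.

## 2. Preliminaries

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with marginal density $f$. We observe $X_1,\dots,X_n$. Fix an integer $d\ge0$ and numbers $s>d$, $1\le p<\infty$, $1\le q\le\infty$. Let $F_{s,p,q}$ be the set of densities supported in $[0,1]$ with $\|f\|_\infty\le M$ and $\|f\|_{B^s_{p,q}(\mathbb R)}\le M$.

Fix a $C^\infty$ density $f_0$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. We assume throughout that $M\ge\max(4\|f_0\|_\infty^2,\,2\|f_0\|_{B^s_{p,q}})$.

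The maximal correlation at lag $k$ is
$$\rho(k)=\sup\{|\operatorname{corr}(F,G)|:\ F\in L_2(\sigma(X_t,t\le0)),\ G\in L_2(\sigma(X_t,t\ge k))\}.$$
Let $r:\{1,2,\dots\}\to[0,1]$ be nonincreasing with limit $r_\infty<1$. Fix $r_*\in(r_\infty,1)$ and $k_0$ with $r(k_0)\le r_*$. We use the following classes of processes.

- $\mathcal P_1$: $f\in F_{s,p,q}$ and $\rho(k)\le r(k)$ for all $k$.
- $\mathcal P_\nu$, $1<\nu\le\infty$: in addition, each pair $(X_0,X_t)$, $t\ge1$, has a density with $L_\nu$ norm at most $M$.

Then $\mathcal P_\infty\subset\mathcal P_\nu\subset\mathcal P_1$. The minimax risk, over all estimators, is
$$R_n(\nu)=\inf_{\hat f}\ \sup_{\mathcal P_\nu}\big(\mathbf E\|\hat f-f^{(d)}\|_p^2\big)^{1/2}.$$
The positive constants $c,C$ may depend on the fixed parameters, including $r$, but not on the process or on $n,l,N$.

**The estimator.** Let $\phi$ be a compactly supported orthonormal scaling function with more than $s$ continuous derivatives. Put $N=2^{j_0}$ and $\phi_{j_0,k}(x)=N^{1/2}\phi(Nx-k)$. The estimator of [5,17] is
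$$\hat f_{n,d}=\sum_k\hat a_k\phi_{j_0,k},\qquad \hat a_k=\frac{(-1)^d}n\sum_{t=1}^n\phi^{(d)}_{j_0,k}(X_t).\tag{2.1}$$
The sum has $O(N)$ terms, and its expectation is the wavelet projection of $f^{(d)}$. We use two standard facts [7, Chapters 8 and 9]:
$$\|\mathbf E\hat f_{n,d}-f^{(d)}\|_p\le CN^{-(s-d)},\qquad \Big\|\sum_kc_k\phi_{j_0,k}\Big\|_p\le CN^{1/2}\Big(\frac1N\sum_k|c_k|^p\Big)^{1/p}.\tag{2.2}$$

**The extremal quadratic characteristic.** For a centered, weakly stationary real sequence $(\xi_t)$, write $S_m=\xi_1+\dots+\xi_m$ and $\sigma_m^2=\mathbf ES_m^2$. Call the sequence *admissible* if, for all $k\ge1$,
$$|\mathbf EWW'|\le r(k)\|W\|_2\|W'\|_2\quad\text{for }W\in\operatorname{span}(\xi_t,t\le0),\ W'\in\operatorname{span}(\xi_t,t\ge k).$$
Define
$$Q(l,n)=\sup\{\sigma_n^2/n:\ \xi\text{ admissible},\ \sigma_m^2\le m\text{ for all }m\le l\}.$$
This is nonincreasing in $l$. White noise and the bound $\sigma_m\le m\sigma_1$ give
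$$1\le Q(l,n)\le Q(1,n)\le l\,Q(l,n).\tag{2.3}$$

We also use the theorem of Kolmogorov and Rozanov [12]: the maximal correlation between two jointly Gaussian families equals the largest correlation between their linear spans.

**Reduction for lower bounds.** Let $u\ne0$ be a $C^\infty$ function supported in $(0,1)$, with $\int u=0$ and $|u|\le1$. For any integer $N\ge1$, divide $[1/4,3/4]$ into equal intervals $I_1,\dots,I_N$. Put $u_k(x)=u(2N(x-1/4)-k+1)$ and
$$f_\omega=f_0+a\sum_{k=1}^N\omega_ku_k,\qquad\omega\in\{-1,1\}^N.\tag{2.4}$$
Interpolation between $L_p$ and a Sobolev space gives $\|\sum\omega_ku_k\|_{B^s_{p,q}}\le CN^s$. Hence $f_\omega\in F_{s,p,q}$ when $0\le a\le c_0N^{-s}$, for a constant $c_0\le1/2$.

Suppose that each $f_\omega$ is the marginal density of a process in $\mathcal P_\nu$. Suppose also that the Kullback divergence between the laws of the samples is at most $C$ whenever $\omega,\omega'$ differ in one coordinate. Then
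$$R_n(\nu)\ge c\,aN^d.\tag{2.5}$$
Indeed, if $H$ is the Hamming distance, then $\|f_\omega^{(d)}-f_{\omega'}^{(d)}\|_p\ge caN^dH(\omega,\omega')/N$. Assouad's lemma [19, Theorem 2.12] gives $\max_\omega\mathbf E_\omega H(\hat\omega,\omega)\ge Ne^{-C}/4$ for every estimator $\hat\omega$. Apply this with $f_{\hat\omega}^{(d)}$ nearest to $\hat f$.

## 3. Main Results

We begin by evaluating $Q$. Put $\varepsilon(k)=\frac2\pi\arcsin r(k)$ and
$$V(l,n)=\exp\sum_{l<k\le n}\frac{\varepsilon(k)}k,\qquad D(l,n)=\min\Big\{(r(l)-r(n))\log\frac nl,\ \sum_{j\ge1:\ l2^{j^2}\le n}r(l2^{j^2})\Big\}.$$

**Lemma 3.1.** *For $k_0\le l\le n$,*
$$cV(l,n)\le Q(l,n)\le CV(l,n)e^{CD(l,n)},\qquad D(l,n)\le\sqrt{\pi\log V(l,n)}.$$
*The constants depend only on $r_*$.*

The upper bounds on the risk use the following condition, in which $r_0(p,s)>0$ is the constant of Lemma 3.2.

**(P)** Either $1\le p\le2$, or $2<p<\infty$ and $r_\infty<r_0(p,s)$.

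It holds for every finite $p$ when $r(k)\to0$.

**Theorem 3.1.** *Let $N_n$ be the least positive integer $N$ with $N^{2s+1}Q(N,n)\ge n$. Then $R_n(\infty)\ge cN_n^{-(s-d)}$. Under (P),*
$$R_n(\infty)\asymp N_n^{-(s-d)}\asymp\Big(\frac{Q(N_n,n)}n\Big)^{\frac{s-d}{2s+1}},$$
*and the estimator (2.1) with $N_n\le2^{j_0}<2N_n$ attains this rate.*

**Theorem 3.2.** *Assume (P), and let $\kappa=\frac2\pi\arccos r_\infty$.*

*(a) We have $R_n(\infty)=n^{-\kappa(s-d)/(2s+\kappa)+o(1)}$.*

*(b) If $r(k)=r_\infty+O(1/\log k)$, then $R_n(\infty)\asymp n^{-\kappa(s-d)/(2s+\kappa)}$.*

*(c) If $r(k)=\gamma(\log k)^{-b}$ for large $k$, with $\gamma>0$ and $1/2\le b<1$, then*
$$R_n(\infty)\asymp\Big[\frac1n\exp\Big\{\frac{2\gamma}{\pi}\,\frac{1-(2s+1)^{b-1}}{1-b}\,(\log n)^{1-b}\Big\}\Big]^{\frac{s-d}{2s+1}}.$$

**Remark.** For $r\equiv1/2$, $s=2$, $d=0$ and $p=2$, the rate is $n^{-2/7}$, compared with $n^{-2/5}$ under independence. Exponents of the form in (a) also occur in fixed-design regression with long-memory errors [6].

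Lemma 3.1 identifies the constant $K$ of the Introduction. By [12], $Q(1,n)$ is the supremum of $\sigma_n^2/(n\sigma_1^2)$ over strictly stationary sequences with $\rho\le r$. If $r(k)\to0$ and $\sum r(k)/k=\infty$, the lemma and (2.3) give
$$\log Q(1,n)\sim\frac2\pi\sum_{k\le n}\frac{r(k)}k.$$
If $r(k)=\gamma/\log k$ for large $k$, they give $Q(1,n)\asymp(\log n)^{2\gamma/\pi}$.

**Proof of Lemma 3.1.**

*Step 1: correlation at lag one.* Suppose that the linear spans of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge1}$ have correlation at most $\varrho\le r_*$. Put $\epsilon=\frac2\pi\arcsin\varrho$. We claim that
$$\sigma_m^2\le e^{C\varrho}m^{1+\epsilon}\sigma_1^2.\tag{3.1}$$
We may assume $\varrho>0$ and $\sigma_1>0$. The duality argument that follows comes from [3,9].

Let $\mu$ be the spectral measure on the unit circle. For complex polynomials $F_1,F_2$, the hypothesis gives
$$\Big|\int zF_1F_2\,d\mu\Big|\le\varrho\|F_1\|_{L_2(\mu)}\|F_2\|_{L_2(\mu)}.$$
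This extends to the disc algebra. A polynomial $F$ without zeros on the circle factors in that algebra as $F_1F_2$, with $|F_1|=|F_2|$ on the circle. Therefore $|\int zF\,d\mu|\le\varrho\int|F|\,d\mu$. By approximation, this holds for all polynomials.

The Hahn–Banach theorem gives a function $\psi$ with $|\psi|\le\varrho$ and $\int z^j(1-\psi)\,d\mu=0$ for all $j\ge1$. By the F. and M. Riesz theorem, $(1-\psi)\mu$ has a density $h\in H^1$ with respect to normalized arc length. Thus $\mu$ has a density $w$, and
$$w\le\frac{|h|}{1-\varrho},\qquad|h(0)|\le(1+\varrho)\sigma_1^2,\qquad|\arg h|\le\frac{\pi\epsilon}2.$$
The Poisson formula extends the last inequality to the disc, where $\operatorname{Re}h>0$. So $h^{1/\epsilon}$ has nonnegative real part. Its Herglotz representation gives
$$|h(1-1/m)|\le(2m)^\epsilon|h(0)|.$$

Let $\epsilon_*=\frac2\pi\arcsin r_*$ and $h_*=h^{\epsilon_*/\epsilon}$. Then $|h_*|\le C\operatorname{Re}h_*$. The Fejér kernel $\mathcal K_m(z)=m^{-1}|\sum_{j=0}^{m-1}z^j|^2$ is at most an absolute constant times the Poisson kernel at $1-1/m$. Hence
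$$\int\mathcal K_m|h_*|\le C|h_*(1-1/m)|.$$
Since $\int\mathcal K_m=1$, Jensen's inequality gives
$$\frac{\sigma_m^2}m=\int\mathcal K_mw\le\frac1{1-\varrho}\Big(\int\mathcal K_m|h_*|\Big)^{\epsilon/\epsilon_*}\le\frac{1+\varrho}{1-\varrho}\,C^{\epsilon/\epsilon_*}(2m)^\epsilon\sigma_1^2.$$
As $\epsilon\le\varrho$, this proves (3.1). The factor $e^{C\varrho}$ tends to $1$ with $\varrho$, which lets us iterate the bound.

*Step 2: the upper bound.* Let $\xi$ be admissible, with $\sigma_m^2\le m$ for $m\le l$. Take $k\ge l$ and $L\ge2k$. Split each block of length $L$ into parts of lengths $L-k$ and $k$. The two resulting sequences of block sums satisfy Step 1 with $\varrho=r(k)$. Therefore
$$\sigma_{mL}\le e^{Cr(k)}m^{(1+\varepsilon(k))/2}(\sigma_{L-k}+\sigma_k).\tag{3.2}$$

First take $k=l$ and $L=2l$. An incomplete block has norm at most $2\sqrt l$, so
$$Q(l,n)\le C(n/l)^{\varepsilon(l)}.\tag{3.3}$$
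We have $V(l,n)\ge c(n/l)^{\varepsilon(n)}$ and $\varepsilon(l)-\varepsilon(n)\le C(r(l)-r(n))$. This proves the upper bound with the first expression in $D$.

For the second expression, put
$$L_i=l2^{i^2},\qquad m_i=L_{i+1}/L_i=2^{2i+1},\qquad b_i=\max_{t\le L_i}\sigma_t/\sqrt t.$$
The triangle inequality gives $b_3\le C$. Let $i\ge3$ and $L_i<t\le L_{i+1}$. Apply (3.2) with $m=m_i$, $L=\lfloor t/m_i\rfloor\le L_i$ and $k=L_{i-2}$. Both $k/L$ and $m_i/t$ are at most $2^{5-2i}\le1/2$. The remaining $t-m_iL<m_i$ terms have norm at most $b_i\sqrt{m_i}$. Hence
$$b_{i+1}\le b_i\,(1+2^{4-i})\,e^{Cr(L_{i-2})}\,m_i^{\varepsilon(L_{i-2})/2}.\tag{3.4}$$
With $j=i-2$ we have $m_i=2^6L_j/L_{j-1}$. By monotonicity,
$$\varepsilon(L_j)\log m_i\le\sum_{L_{j-1}<k\le L_j}\frac{\varepsilon(k)}k+Cr(L_j).$$
Multiplying (3.4) over the indices $i\ge3$ with $L_i<n$ proves the upper bound with the second expression.

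Finally, $\varepsilon\ge2r/\pi$, and each doubling of $k$ adds at least $1/2$ to $\sum1/k$. Summing over $j\ge1$ with $L_j\le n$, we get
$$\Big(\sum_jr(L_j)\Big)^2\le\sum_j(2j-1)r(L_j)\le\pi\log V(l,n).$$

*Step 3: the lower bound.* If $n<4l$, then $V(l,n)\le4$ and (2.3) suffices. Otherwise choose $J\ge1$ with $l2^{J+1}\le n<l2^{J+2}$. Put
$$\theta_i=\arcsin r(l2^i)\quad(1\le i\le J),\qquad\theta_{J+1}=0,\qquad a_i=(\theta_i-\theta_{i+1})/\pi.$$
Let $g_i$ be the Fejér mean of degree $2^{i-1}$ of $(1-z)^{-a_i}$. Averaging preserves a convex sector, so $|\arg g_i|\le\pi a_i/2$ on the circle. Also $g_i(0)=1$. Summing the binomial coefficients twice gives
$$g_i(1)=\prod_{j=2}^{2^{i-1}+1}\Big(1+\frac{a_i}j\Big)\ge\prod_{j=2}^{2^{i-1}+1}\Big(1+\frac1j\Big)^{a_i}\ge2^{(i-2)a_i}.$$
Let $g=g_1\cdots g_J$. Then
$$\log g(1)^2\ge\frac{2\log2}\pi\Big(\sum_{i=1}^J\theta_i-\pi\Big),\qquad\log V(l,n)\le\frac{2\log2}\pi\Big(\sum_{i=1}^J\theta_i+\pi\Big).$$
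Thus $g(1)^2\ge V(l,n)/16$. Since $|\arg g^2|\le\theta_1$ and $\int g^2=1$, we also have $\int|g|^2\le1/\cos\theta_1\le C$.

Let $\xi$ be the moving average of standard Gaussian noise with filter $g(z^l)$. Any $l$ consecutive terms are independent, so $\sigma_m^2\le Cm$ for $m\le l$. The filter has degree at most $n/2$, so $\sigma_n^2\ge\frac n2g(1)^2$. After rescaling, it only remains to check admissibility.

Given $k\ge1$, let $I\in\{0,\dots,J\}$ be maximal with $l(2^I-1)<k$. Then $\sin\theta_{I+1}\le r(k)$. Write
$$A(z)=\prod_{i\le I}g_i(z^l),\qquad B(z)=\prod_{i>I}g_i(z^l),\qquad h=\cos\theta_{I+1}\,|A|^2B^2.$$
The spectral density of $\xi$ is $w=|AB|^2$. All frequencies of $h$ exceed $-k$. Since $|\arg B^2|\le\theta_{I+1}$, we have $|w-h|\le w\sin\theta_{I+1}$. For polynomials $F_1,F_2$ it follows that
$$\Big|\int z^kF_1F_2\,w\Big|=\Big|\int z^kF_1F_2\,(w-h)\Big|\le r(k)\|F_1\|_{L_2(w)}\|F_2\|_{L_2(w)}.$$
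This is admissibility. ∎

Three more lemmas lead to the theorems. The first is a version of a familiar doubling argument; compare [10,18].

**Lemma 3.2.** *Let $2<p<\infty$ and $\lambda=\frac12-\frac{1/2-1/p}{2s+1}$. There is $r_0=r_0(p,s)>0$ with the following property. If $(\xi_t)$ is centered and strictly stationary, and $\rho(k)\le r_0$ for some $k$, then*
$$\|S_n\|_p\le C(p,s,k)\big(\sigma_n+n^\lambda\|\xi_0\|_p\big).$$

**Proof.** Note that $1/p<\lambda<1/2$. For $n\ge2$ let $m=\lfloor n/2\rfloor$ and $S'=\xi_{m+k}+\dots+\xi_{2m+k-1}$. Then $\|S_n-S_m-S'\|_p\le2k\|\xi_0\|_p$.

For any $\eta>0$,
$$|x+y|^p\le(1+\eta)(|x|^p+|y|^p)+C_\eta|xy|^{p/2}.$$
For any $\eta'>0$, the definition of $\rho$ and interpolation give
$$\mathbf E|S_mS'|^{p/2}\le\|S_m\|_{p/2}^p+r_0\|S_m\|_p^p\le(r_0+\eta')\|S_m\|_p^p+C_{\eta'}\sigma_m^p.$$
Choose first $\eta$, then $\eta'$ and $r_0$, so small that
$$2+2\eta+C_\eta(r_0+\eta')\le2^{\lambda p},\qquad\beta:=\sqrt{2(1-r_0)}>2^\lambda.$$
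We obtain
$$\|S_n\|_p\le2^\lambda\|S_m\|_p+C_1\sigma_m+2k\|\xi_0\|_p,\qquad\sigma_n\ge\beta\sigma_m-2k\|\xi_0\|_p.$$
So $e_n=\|S_n\|_p-C_1\sigma_n/(\beta-2^\lambda)$ satisfies $e_n\le2^\lambda e_m+C\|\xi_0\|_p$. Since $e_1\le\|\xi_0\|_p$, iteration gives $e_n\le Cn^\lambda\|\xi_0\|_p$. ∎

For $N=2^{j_0}$ define
$$\chi_k=N^{-d}\phi^{(d)}_{j_0,k},\qquad\xi^k_t=\chi_k(X_t)-\mathbf E\chi_k(X_t),\qquad v_k=\frac1n\operatorname{Var}\sum_{t=1}^n\xi^k_t.$$

**Lemma 3.3.** *Assume (P). Let $p'=\max(p,2)$ and $N=2^{j_0}\le4n^{1/(2s+1)}$. For every process in $\mathcal P_1$,*
$$\mathbf E\|\hat f_{n,d}-f^{(d)}\|_p^2\le CN^{-2(s-d)}+C\,\frac{N^{2d+1}}n\Big(1+\frac1N\sum_kv_k^{p'/2}\Big)^{2/p'}.$$

**Proof.** The first term bounds the squared bias. By (2.2) and Jensen's inequality, the stochastic term is at most
$$C\,\frac{N^{2d+1}}{n^2}\Big(\frac1N\sum_k\mathbf E\Big|\sum_{t=1}^n\xi_t^k\Big|^{p'}\Big)^{2/p'}.$$
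This settles the case $p\le2$. For $p>2$, boundedness of $f$ gives $\|\xi_0^k\|_p\le CN^{1/2-1/p}\le Cn^{1/2-\lambda}$. Lemma 3.2 then gives $\|\sum_t\xi^k_t\|_p\le C\sqrt{n(1+v_k)}$. ∎

The next lemma shows that no estimator can escape a large quadratic characteristic.

**Lemma 3.4.** *If $N\le n$ and $N^{2s+1}Q(N,n)\ge n$, then $R_n(\infty)\ge cN^{-(s-d)}$.*

**Proof.** Choose an admissible sequence with $\sigma_m^2\le m$ for $m\le N$ and $\sigma_n^2\ge nQ(N,n)/2$. Only its covariances matter, so take it Gaussian. Add independent standard Gaussian white noise, and call the sum $\eta$. It is still admissible.

*Step 1: information about a shift of $\eta$.* Let $W=\sum\alpha_i\eta_i$ be a finite sum. The white noise ensures that $\sum\alpha_i^2\le\|W\|_2^2$. Split $W=W_1+W_2+W_3$ according to $i\le t$, $t<i<t+k_0$ and $i\ge t+k_0$. Then
$$\|W_2\|_2\le\sqrt{2k_0}\,\|W\|_2,\qquad\sqrt{1-r_*^2}\,\|W_1\|_2\le\|W_1+W_3\|_2.$$
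Hence $\|W_1\|_2\le C\|W\|_2$. Restricting a sum to any interval of indices therefore multiplies its norm by at most $C$.

Now let $\alpha$ be supported in $\{1,\dots,T\}$, with $\sum\alpha_i=1$. The sum of $T+n-1$ consecutive translates of $W$ has coefficient $1$ on $n$ consecutive indices. Restricting to these indices gives $\sigma_n\le C(T+n)\|W\|_2$. If $\Sigma_T$ is the covariance matrix of $\eta_1,\dots,\eta_T$, we conclude that
$$\mathbf 1^\top\Sigma_T^{-1}\mathbf 1=\Big(\min_{\sum\alpha_i=1}\|W\|_2^2\Big)^{-1}\le\frac{C(T+n)^2}{nQ(N,n)}.\tag{3.5}$$

*Step 2: the process.* We give each interval $I_k$ its own copy of $\eta$ and its own clock. Let $\eta^1,\dots,\eta^N$ be independent copies of $\eta$, and put
$$Z^k_i=N^{-1/2}(\eta^k_{i-N+1}+\dots+\eta^k_i).$$
Then $1\le\operatorname{Var}Z^k_i\le2$.

Independently, take i.i.d. pairs $\zeta_t=(Y_t,U_t)$ with independent components. Here $U_t$ is uniform, $P(Y_t=0)=1/2$, and $P(Y_t=k)=1/(2N)$ for $1\le k\le N$. Define the clocks on $\mathbb Z$ by
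$$\tau_k(0)=0,\qquad\tau_k(t)-\tau_k(t-1)=1+N\,\mathbf 1\{Y_t=k\}.$$
Let $\delta=c_0N^{-s}$ and $\omega\in\{-1,1\}^N$. Use $U_t$ to draw $X_t$ as follows.

- If $Y_t=0$, draw from $f_0$ conditioned to lie outside $[1/4,3/4]$.
- If $Y_t=k\ge1$, draw from the density
$$2N\big(1+\operatorname{sign}(Z^k_{\tau_k(t)}+\omega_k\delta)\,u_k\big)\mathbf 1_{I_k}.$$

The $\eta^k$ are independent and stationary, and the clocks have stationary increments, so $(X_t)$ is strictly stationary. Its marginal density is (2.4) with $a=P(|Z^1_0|<\delta)$, and $c\delta\le a\le\delta$.

Given all the labels $Y_t$ and all the Gaussian variables, the observations are independent. The conditional density of $X_t$ is at most twice that of $f_0$ conditioned on the set labelled $Y_t$. The labels are independent, so every bivariate density is at most $4f_0\otimes f_0\le M$.

*Step 3: its maximal correlations.* Let $F$ and $G$ be square integrable functions of $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$. If $t\ge m$ and $Y_t=k$, then $\tau_k(t)\ge m+N$. Hence, given $\zeta$, the variable $F$ depends only on the $\eta^k_i$ with $i\le0$, and $G$ only on those with $i>m$.

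By independence of the copies and the Cauchy–Schwarz inequality, the linear spans of these two families have correlation at most $r(m)$. By [12],
$$|\operatorname{Cov}(F,G\mid\zeta)|\le r(m)\sqrt{\operatorname{Var}(F\mid\zeta)\operatorname{Var}(G\mid\zeta)}.$$
Next, $\mathbf E(F\mid\zeta)$ depends only on $(\zeta_t)_{t\le0}$. By stationarity of each $\eta^k$, $\mathbf E(G\mid\zeta)$ depends only on $(\zeta_t)_{t\ge m}$. These conditional expectations are therefore independent. It follows that $\rho(m)\le r(m)$, and the process belongs to $\mathcal P_\infty$.

*Step 4: the divergence.* Let $\omega,\omega'$ differ only at $k$. Reveal $\zeta$ and all $\eta^{k'}$ with $k'\ne k$. The sample is then a function of the variables $\eta^k_i+\omega_k\delta/\sqrt N$, $1\le i\le T$, where $T=\tau_k(n)$. This function is the same for $\omega$ and $\omega'$.

The variable $(T-n)/N$ is binomial with parameters $n$ and $1/(2N)$. Since $N\le n$, we get $\mathbf E(T+n)^2\le Cn^2$. By (3.5), the Kullback divergence is at most
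$$\frac{2\delta^2}N\,\mathbf E\,\mathbf 1^\top\Sigma_T^{-1}\mathbf 1\le\frac{Cn}{N^{2s+1}Q(N,n)}\le C.$$
Now apply (2.5). ∎

**Proof of Theorems 3.1 and 3.2.** By (2.3), $N_n\le\lceil n^{1/(2s+1)}\rceil\le n$. Lemma 3.4 gives the lower bound of Theorem 3.1.

By (2.3) and (3.3), $Q(1,n)\le Cn^{\varepsilon(k_0)}$ with $\varepsilon(k_0)<1$. Hence $N_n\ge n^c$ for large $n$. Minimality of $N_n$ and monotonicity of $Q$ give
$$N_n^{2s+1}Q(N_n,n)\asymp n.\tag{3.6}$$

Let $N=2^{j_0}\in[N_n,2N_n)$. In $\mathcal P_\infty$ we have $\operatorname{Var}\xi^k_0\le C$ and
$$|\operatorname{Cov}(\xi_0^k,\xi_t^k)|\le C\|\chi_k\|_1^2\le C/N\qquad(t\ge1).$$
So the admissible sequence $\xi^k$ has $\sigma_m^2\le Cm$ for $m\le N$. Therefore $v_k\le CQ(N_n,n)$. Lemma 3.3 and (3.6) complete the proof of Theorem 3.1.

For Theorem 3.2 we insert Lemma 3.1 into (3.6).

(a) We have $\varepsilon(k)\to1-\kappa$ and $D(N_n,n)=O(\sqrt{\log n})$. Hence $Q(N_n,n)=(n/N_n)^{1-\kappa}n^{o(1)}$, which gives $N_n^{2s+\kappa}=n^{\kappa+o(1)}$.

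(b) Since $N_n\ge n^c$, the first expression in $D$ is bounded and $V(N_n,n)\asymp(n/N_n)^{1-\kappa}$. Thus $N_n^{2s+\kappa}\asymp n^\kappa$.

(c) The second expression in $D$ is $O(r(N_n)\sqrt{\log n})=O(1)$. Since $\arcsin x=x+O(x^3)$,
$$\log Q(N_n,n)=\frac{2\gamma}{\pi(1-b)}\big[(\log n)^{1-b}-(\log N_n)^{1-b}\big]+O(1).$$
By (3.6), $\log N_n=\frac{\log n}{2s+1}+O((\log n)^{1-b})$. The error term changes the bracket by $O((\log n)^{1-2b})=O(1)$. This gives the stated formula. ∎

## 4. Discussion of the Theorems' Assumptions

We now relax the bound on the bivariate densities and ask exactly when the independent rate survives. Every class $\mathcal P_\nu$ contains i.i.d. sequences with the marginals (2.4). By (2.5), therefore, $R_n(\nu)\ge cn^{-(s-d)/(2s+1)}$ in all cases.

**Comment.** Under (P), Lemma 3.3 with $v_k\le CQ(1,n)$ gives $R_n(1)\le n^{-\kappa(s-d)/(2s+1)+o(1)}$. For $r_\infty>0$ and $\nu<\infty$, this does not match the lower bound from Theorem 3.2, and we have not determined the exponent. The case $p>2$, $r_\infty\ge r_0(p,s)$ is also left open. Our choice of $j_0$ uses both $s$ and $r$, so we make no claim about adaptation. The next two theorems do not assume (P).

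**Theorem 4.1.** *Let $1<\nu\le\infty$ and $1\le p<\infty$. Then $R_n(\nu)=O(n^{-(s-d)/(2s+1)})$ if and only if $r(k)=O(1/\log k)$.*

**Proof.** Suppose that the independent rate holds. Since $\mathcal P_\infty\subset\mathcal P_\nu$, the lower bound in Theorem 3.1 gives $N_n\asymp n^{1/(2s+1)}$. By (3.6) and Lemma 3.1, $V(N_n,n)$ is bounded. But $\log V(N_n,n)\ge c\,r(n)\log n$ for large $n$. This proves necessity.

Conversely, let $r(k)=O(1/\log k)$, so that (P) holds. Take $N=2^{j_0}$ with $n^{1/(2s+1)}\le N<2n^{1/(2s+1)}$. Put
$$l=\lceil N^{(1-1/\nu)/2}\rceil,\qquad A_k=\sum_{t=1}^l|\operatorname{Cov}(\xi_0^k,\xi_t^k)|.$$
The functions $\chi_k$ are bounded by $C\sqrt N$. Their supports have length $O(1/N)$ and bounded overlap. Hölder's inequality gives
$$\frac1N\sum_k|\operatorname{Cov}(\xi_0^k,\xi_t^k)|\le CP\big(|X_0-X_t|\le C/N\big)+\frac CN\le CN^{-(1-1/\nu)}.$$
So $A_k>1$ for at most $CNn^{-c}$ indices $k$.

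If $A_k\le1$, then $v_k\le CQ(l,n)\le C$ by (3.3). For every $k$, Lemma 3.1 and (2.3) give $v_k\le CQ(1,n)\le C(\log n)^C$. Hence $N^{-1}\sum_kv_k^{p'/2}$ is bounded, and Lemma 3.3 finishes the proof. ∎

**Theorem 4.2.** *Let $1\le p<\infty$. If $\sum r(k)/k<\infty$, then $R_n(1)=O(n^{-(s-d)/(2s+1)})$. Otherwise*
$$n^{(s-d)/(2s+1)}R_n(1)\to\infty.$$

**Proof.** If the series converges, then $r(k)\to0$ and $Q(1,n)$ is bounded. This is the classical case, and Lemma 3.3 applies.

Suppose that it diverges. We construct processes that repeat their values many times while keeping $\rho\le r$.

*Step 1: clusters.* A *cluster* is a random subset $A$ of $\{0,\dots,\Delta\}$ containing $0$, where $\Delta$ is deterministic. Let $\Lambda$ be the sum over $t\in\mathbb Z$ of the laws of $t+A$. Write $A^-=A\cap(-\infty,0]$ and $A^+=A\cap[k,\infty)$. Say that the cluster has *level* $\gamma$ if
$$\Big|\int F(A^-)G(A^+)\,d\Lambda\Big|\le\gamma\,r(k)\,\|F(A^-)\|_{L_2(\Lambda)}\|G(A^+)\|_{L_2(\Lambda)}\tag{4.1}$$
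for all $k\ge1$ and all square integrable $F,G$ vanishing at the empty set. The cluster $\{0\}$ has level $0$.

Take a cluster of level $\gamma$ and any $\eta>0$. By divergence, there is a bounded integer variable $T>2\Delta$ with
$$P(T=t)\le\eta\,\frac{r(2t)}{2t}.$$
Form a new cluster $A'$ as follows. With probability $1/2$ it is one copy of $A$. Otherwise it is two independent copies, the second starting $T$ steps after the last point of the first, with $T$ independent of both. The mean size is multiplied by $3/2$.

We claim that $A'$ has level $\gamma+\pi\eta$. We may assume $F,G\ge0$. Write $\|F\|,\|G\|$ for their norms with respect to the new measure $\Lambda'$. Two kinds of configurations contribute to the integral.

(i) *One copy meets both half-lines.* Distinguish a copy $A$. Let $z$ record whether it is alone, first or second, together with $T$ and the shape of the other copy, if any. The measure of configurations with a distinguished copy is the product of $\Lambda$ and a measure in $z$. For fixed $z$ put
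$$F_z=F(A'^-)\,\mathbf 1\{A\text{ meets }[-\Delta,0]\},\qquad G_z=G(A'^+)\,\mathbf 1\{A\text{ meets }[k,k+\Delta]\}.$$
Both indicators equal $1$ when $A$ meets both half-lines.

If $A$ meets $[-\Delta,0]$, a later copy lies in $(0,\infty)$, while the position of an earlier copy is determined by $\min A$. Thus $F_z$ is a function of $A^-$. Likewise $G_z$ is a function of $A^+$.

At most one copy meets a given interval of length $\Delta$. So the integrals over $z$ of $\|F_z\|^2_{L_2(\Lambda)}$ and $\|G_z\|^2_{L_2(\Lambda)}$ are at most $\|F\|^2$ and $\|G\|^2$. By (4.1) and the Cauchy–Schwarz inequality, these configurations contribute at most $\gamma r(k)\|F\|\|G\|$.

(ii) *The first copy meets only the left half-line, and the second only the right one.* For $i,j\ge0$, let $x_i$ be the mean of $F(A^-)$ for a copy ending at $\Delta-i$. Let $y_j$ be the mean of $G(A^+)$ for a copy starting at $k-\Delta+j$. Since $\Lambda'\ge\Lambda/2$,
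$$\sum x_i^2\le2\|F\|^2,\qquad\sum y_j^2\le2\|G\|^2.$$
The distance between these two copies is $t=i+j+k-2\Delta$. If $t>2\Delta$, then $2t>i+j+k$, and so $P(T=t)\le\eta r(k)/(i+j+1)$. By Hilbert's inequality, these configurations contribute at most
$$\frac{\eta r(k)}2\sum_{i,j\ge0}\frac{x_iy_j}{i+j+1}\le\pi\eta\,r(k)\|F\|\|G\|.$$
This proves the claim.

Apply it $J$ times, with $\eta=2^{-j}/\pi$ at the $j$-th step. We obtain a cluster of level $1$, with mean size $m_J=(3/2)^J$ and diameter at most some $\Delta_J$.

*Step 2: the process.* Take a Poisson process of these clusters with intensity $\Lambda/m_J$. Give each cluster an independent mark with density $f_\omega$. Let $X_t$ be the mark of a uniformly chosen cluster containing $t$. If there is none, draw $X_t$ from $f_0$. These choices are made independently for different $t$.

The number of clusters containing $t$ is Poisson with mean $1$. So the process is stationary, and its marginal is (2.4) with $a$ replaced by $(1-e^{-1})a$.

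To bound $\rho(k)$ we use the identity of [13]. For square integrable functionals of a Poisson process,
$$\operatorname{Cov}(\Phi,\Psi)=\sum_{j\ge1}\frac1{j!}\langle\mathbf E\nabla^j\Phi,\mathbf E\nabla^j\Psi\rangle.$$
Here $\nabla^j$ is the $j$-fold difference under addition of points, and the inner product uses the $j$-th power of the intensity.

Take functions of $(X_t)_{t\le0}$ and of $(X_t)_{t\ge k}$. Given the marked Poisson process, they are independent. Their covariance is therefore that of their conditional expectations $\Phi$ and $\Psi$.

In each of its arguments, $\mathbf E\nabla^j\Phi$ depends only on $A^-$ and the mark, and it vanishes when $A^-$ is empty. The same holds for $\Psi$ with $A^+$. Inequality (4.1) remains true with marks, by conditioning on them. Its $j$-th tensor power has constant $r(k)^j\le r(k)$. Summing over $j$ and applying the Cauchy–Schwarz inequality gives $\rho(k)\le r(k)$.

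*Step 3: the risk.* Let $n\ge\max(\Delta_J,m_J)$, and put
$$N=\lceil(n/m_J)^{1/(2s+1)}\rceil,\qquad a=c_0N^{-s}.$$
The sample depends on $\omega$ only through the marks of the clusters meeting $\{1,\dots,n\}$. Their expected number is at most $2n/m_J$. For neighbouring $\omega,\omega'$, each mark has Kullback divergence at most $Ca^2/N$. The total divergence is therefore bounded, and (2.5) gives
$$R_n(1)\ge c\,(m_J/n)^{(s-d)/(2s+1)},$$
with $c$ independent of $J$. Let $n\to\infty$ and then $J\to\infty$. ∎

In particular, if $r(k)=\gamma/\log k$ for large $k$, the independent rate holds on $\m
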